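# Large deviations from the mean-field limit of a consensus-based algorithm for multiplayer games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Warnett [1] recently quantified the mean-field limit of a consensus-based particle method for computing Nash equilibria. This paper determines how unlikely it is that a run with $N$ particles per player departs from that limit, and what such a run looks like. For games with bounded interaction we prove a full large deviation principle for the empirical measures. Its speed is $(\log N)^2$ rather than $N$, and its rate function charges only for the times at which single particles take control of the sample means seen by the opponents. For coercive costs with non-degenerate coupling we find the sharp failure probability at every error scale $N^{-\gamma}$ with $0\le\gamma<1/2$. We also give a variant of the algorithm with the same mean-field limit and sub-Gaussian concentration.

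## 1 Introduction

### 1.1 CBO for multiplayer games

Consensus-based optimization (CBO) [3, 4] is a derivative-free method in which particles drift towards a weighted average of their positions. Chenchene, Huang and Qiu [2] adapted it to games. There are $M\ge2$ players, and player $m$ minimizes a cost $\mathcal E_m(x_m;x_{-m})$ over $x_m\in\mathbb R^d$, where $x_{-m}$ collects the strategies of the opponents. For probability measures $\mu=(\mu^1,\dots,\mu^M)$ on $\mathbb R^d$ and $y\in\mathbb R^{Md}$, the consensus $\mathbb X(\mu;y)\in\mathbb R^{Md}$ has the blocks
$$
\mathbb X^m(\mu;y)=\frac{\int x\,e^{-\alpha\mathcal E_m(x;y^{-m})}\,d\mu^m(x)}{\int e^{-\alpha\mathcal E_m(x;y^{-m})}\,d\mu^m(x)} .
$$
Player $m$ owns particles $X^{m,1},\dots,X^{m,N}$ with empirical measure $\rho^{m,N}$. We write $\rho^N=(\rho^{m,N})_m$ and $X^i=(X^{m,i})_m\in\mathbb R^{Md}$. The algorithm is
$$
dX^i_t=-\lambda(X^i_t-v^N_t)\,dt+\sigma\mathbf D(X^i_t-v^N_t)\,dB^i_t,\qquad
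v^N_t=\mathbb X(\rho^N_t;\mathbf M_t),\qquad \mathbf M_t=\frac1N\sum_{i=1}^NX^i_t. \tag{CBO}
$$
Here $\alpha,\lambda,\sigma>0$ and the $B^i$ are independent Brownian motions. The matrix $\mathbf D$ is block diagonal, with blocks $D(x)=\operatorname{diag}(x)$ (anisotropic) or $D(x)=|x|\,\mathrm{id}$ (isotropic). For $d=1$ both choices give the same law, and we count this case as anisotropic.

Fix $T>0$ and let $\mathcal C=C([0,T];\mathbb R^{Md})$. For $w\in\mathcal C$ consider
$$
dY_t=-\lambda(Y_t-w_t)\,dt+\sigma\mathbf D(Y_t-w_t)\,dB_t,\qquad Y_0\sim\rho_0=\rho_0^1\otimes\dots\otimes\rho_0^M. \tag{1.1}
$$
Let $\Phi_t[w]$ be the vector of the laws of the blocks of $Y_t$. The mean of $Y_t$ is
$$
a_t[w]=e^{-\lambda t}\,\mathbb E[Y_0]+\lambda\int_0^te^{-\lambda(t-s)}w_s\,ds. \tag{1.2}
$$
The mean-field dynamics is then described by
$$
\bar v_t=\mathbb X(\bar\rho_t;\overline{\mathbf M}_t),\qquad \bar\rho=\Phi[\bar v],\qquad \overline{\mathbf M}=a[\bar v]. \tag{MF CBO}
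$$

### 1.2 Motivation

The convergence theorem of [2] concerns (MF CBO), so it describes an actual run only while that run stays near its mean-field limit. For a single objective, mean-field estimates were obtained in probability in [5], in $L^p$ in [6], and uniformly in time, together with polynomial concentration inequalities, in [7]. Huang and Warnett [1] proved that (CBO) has a unique strong solution and gave $L^p$ estimates for games. Min-max versions appear in [8, 9]. Moment estimates bound the probability of a large error by negative powers of $N$. They do not give its true order, or say what the particles do when it occurs.

Classical theory [11, 12] suggests probabilities of order $e^{-cN}$ and an entropic rate function. This prediction fails for (CBO), for a reason specific to games. A player with a coercive cost ignores a distant particle of its own, because the weight of that particle is tiny. The opponents, however, see it through the *unweighted* mean $\mathbf M$. The logarithm of the size of a distant particle moves like a Brownian motion, so the particle reaches size $N$ by time $\tau$ with probability about $\exp(-(\log N)^2/(2\sigma^2\tau))$. From then on it can steer $\mathbf M$, and with it the opposing swarms, at no further cost on this scale. Our objective is to turn this picture into a large deviation principle.

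The poor behaviour of high moments in CBO is known, and motivated the truncated noise of [10]. For heavy-tailed random walks, it is classical that large deviations come from a few big jumps [13, 14]. The closest result we know is that of Su and Rhee [15] for lognormal increments, where the speed is also $(\log N)^2$ and the rate function counts jumps. In our setting the summands interact, the paths are continuous, and the initial data may be bounded. The dynamics has to create the outliers, so their cost depends on when they are needed. We are not aware of an earlier large deviation principle for (CBO).

### 1.3 Main Results

We assume throughout the two conditions of [1] in the coercive case $\ell>0$, and a condition on the initial data that covers Gaussian and uniform laws.

**(A1)** There are $C>0$ and $s\ge0$ such that, for all $m$,
$$|\mathcal E_m(x;y)-\mathcal E_m(x';y')|\le C(1+|(x,y)|+|(x',y')|)^s\,|(x-x',y-y')|.$$

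**(A2)** There are $\ell,c_0,G>0$ such that, for all $m$,
$$c_0^{-1}(|(x,y)|^\ell-G)\le\mathcal E_m(x;y)\le c_0(|(x,y)|^\ell+G).$$

**(A3)** The $X_0^i$ are i.i.d. with law $\rho_0$ and independent of the Brownian motions. Each $\rho_0^m$ has a density, and $\int e^{k\log^2(1+|x|)}d\rho_0^m<\infty$ for every $k$.

Theorem 1.1 also uses the following *bounded interaction* condition. It makes best responses bounded, as is assumed in [2].

**(B)** After a function of $y$ alone is subtracted from $\mathcal E_m(x;y)$, (A1) holds with the prefactor $C(1+|x|+|x'|)^s$, and (A2) holds with $|x|$ in place of $|(x,y)|$.

The rate function is built from two objects. The first is the *shifted mean-field dynamics*, in which the means seen by the opponents are displaced by a path $u\in\mathcal C$:
$$
v_t=\mathbb X(\Phi_t[v];\,a_t[v]+u_t). \tag{1.3}
$$
By Lemma 2.2 below, this equation has a unique solution $v[u]$. We set $\rho[u]=\Phi[v[u]]$, so that $v[0]=\bar v$ and $\rho[0]=\bar\rho$.

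The second is a finite family of cones in $\mathbb R^{Md}$, which we call *channels*. For isotropic noise with $d\ge2$, the channels are the $M$ coordinate blocks $\mathbb R^d$. For anisotropic noise they are the $2Md$ coordinate half-axes. Let $P_c$ be the nearest-point projection onto the channel $c$, so that $y=\sum_cP_cy$. With $\inf\emptyset=\infty$ and $1/0=\infty$, define
$$
\tau_c(u)=\inf\{t\in[0,T]:P_cu_t\ne0\},\qquad J(u)=\frac1{2\sigma^2}\sum_c\frac1{\tau_c(u)}. \tag{1.4}
$$

Write $L=\log N$. We equip $\mathcal X=C([0,T];\mathcal P(\mathbb R^d)^M)$ with the uniform bounded-Lipschitz distance $\mathsf d_T$.

**Theorem 1.1 (Large deviation principle for (CBO)).** *Assume (B). The function*
$$
I(\mu)=\lim_{\delta\downarrow0}\ \inf\{J(u):u\in\mathcal C,\ \mathsf d_T(\rho[u],\mu)\le\delta\}
$$
*has compact sublevel sets in $\mathcal X$. For every open $\mathcal O\subseteq\mathcal X$ and closed $\mathcal F\subseteq\mathcal X$,*
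$$
\liminf_{N\to\infty}\frac{\log\mathbb P(\rho^N\in\mathcal O)}{L^2}\ge-\inf_{\mathcal O}I,\qquad
\limsup_{N\to\infty}\frac{\log\mathbb P(\rho^N\in\mathcal F)}{L^2}\le-\inf_{\mathcal F}I .
$$
*Moreover, for every Borel set $\Gamma\subseteq\mathcal C$, all limit points of $-L^{-2}\log\mathbb P(v^N\in\Gamma)$ lie between*
$$
\lim_{\delta\downarrow0}\inf\{J(u):\operatorname{dist}(v[u],\Gamma)\le\delta\}\quad\text{and}\quad\inf\{J(u):v[u]\in\operatorname{int}\Gamma\}.
$$

The last statement is an extended large deviation principle in the sense of [16]. The cost $J$ does not depend on $\lambda$, on $\alpha$, on the game, or on the size of $u$. The rate function also has a gap: $I(\bar\rho)=0$, while $I\ge1/(2\sigma^2T)$ everywhere else.

The next theorem does not need (B). Let $F(y)=\mathbb X(\bar\rho_T;\overline{\mathbf M}_T+y)$ be the instantaneous response of the consensus to a displacement $y$.

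**Theorem 1.2 (Failure probability of the mean-field approximation).** *Let $\gamma\in[0,\frac12)$ and $\delta>0$, and set*
$$
\zeta=\inf\{t\le T:|v^N_t-\bar v_t|\ge\delta N^{-\gamma}\},\qquad \Lambda=\frac{(1-\gamma)^2}{2\sigma^2T}.
$$

*(i) We have $\mathbb P(\zeta\le T)\le e^{-(\Lambda-o(1))L^2}$.*

*(ii) Suppose that some vector $z$ lying in a channel satisfies*
$$
\liminf_{N\to\infty}N^\gamma|F(N^{-\gamma}z)-F(0)|>\delta. \tag{1.5}
$$
*Then both $\mathbb P(\zeta\le T)$ and $\mathbb P(|v^N_T-\bar v_T|\ge\delta N^{-\gamma})$ are of the form $e^{-(\Lambda+o(1))L^2}$.*

*(iii) Assume (1.5) and let $\eta\in(0,1)$. Conditionally on $\zeta\le T$, the following holds with probability tending to one. We have $\zeta\ge(1-\eta)T$, and there is a pair $(c,i)$ such that, for all $t\le\zeta$,*
$$
\Big|\frac{\log(1+|P_cX^i_t|)}{L}-(1-\gamma)\frac tT\Big|\le\eta,\qquad |P_{c'}X^{i'}_t|\le N^\eta\quad\text{for all }(c',i')\ne(c,i).
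$$

If one partial derivative of $F$ at $0$ exists and is non-zero, then (1.5) holds for every $\delta$ when $\gamma>0$, and for all small $\delta$ when $\gamma=0$.

The slow decay can be removed without changing the mean-field limit. It suffices that each player report a running average of its past consensus points, in the spirit of fictitious play [19].

**Theorem 1.3 (Concentration with time-averaged strategies).** *Replace $\mathbf M_t$ in (CBO) by $a_t[v^N]$ from (1.2). The resulting system has a unique strong solution. There are $C,\kappa>0$ such that, with the same $\bar v$ as before,*
$$
\mathbb P\Big(\sup_{t\le T}|v^N_t-\bar v_t|\ge\delta\Big)\le Ce^{-\kappa N\delta^2}\qquad\text{for all }N\ge1,\ \delta\in(0,1].
$$

The following examples show that the number of outliers needed for a failure depends on the game.

**Corollary 1.4.** *Let $d=1$ and $0<\varepsilon<1$, and let the initial laws be standard Gaussian. In both games below, $0$ is the unique Nash equilibrium and $\bar v\equiv0$.*

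*(a) Let $M=2$ and $\mathcal E_m(x;y)=(x-\varepsilon y)^2+y^2$. For every $\delta>0$, the system (CBO) satisfies*
$$\mathbb P(|v_T^N|\ge\delta)=\exp\Big(-(1+o(1))\frac{L^2}{2\sigma^2T}\Big).$$

*(b) Let $M=2k$ and $\mathcal E_m(x;y)=(x-\varepsilon\tanh(\operatorname{median}y))^2+|y|^2$. For all small $\delta>0$, the system (CBO) satisfies*
$$\mathbb P(|v_T^N|\ge\delta)=\exp\Big(-(k+o(1))\frac{L^2}{2\sigma^2T}\Big).$$

**Remark 1.5.** In game (a), however weak the coupling, a failure probability $p\to0$ requires $N=\exp\big((\sigma+o(1))\sqrt{2T\log(1/p)}\big)$ particles. The variant in Theorem 1.3 needs only $O(\log(1/p))$. All our results concern a fixed horizon $T$, and we do not determine the full rate function without (B).

### 1.4 Notation

The norm of $\mathcal C$ is $\|\cdot\|$. We set
$$\mathsf d(\mu,\nu)=\sum_m\sup\Big\{\int\phi\,d(\mu^m-\nu^m):|\phi|\le1,\ \operatorname{Lip}\phi\le1\Big\},$$
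and $\mathsf d_T$ is the supremum of $\mathsf d$ over $[0,T]$. Hitting times are taken in $[0,T]$ and equal $\infty$ if there is no hit. Constants $C$ do not depend on $N$. A sequence of events is *negligible* if $L^{-2}\log\mathbb P\to-\infty$. We fix a smooth cutoff $0\le\chi\le1$ that equals $1$ for $|x|\le1$ and $0$ for $|x|\ge2$.

We often use Bernstein's inequality: a continuous local martingale with $Z_0=0$ and $\langle Z\rangle_T\le V$ satisfies $\mathbb P(\sup_{t\le T}|Z_t|\ge x)\le2e^{-x^2/(2V)}$.

### 1.5 Paper structure

Section 2 compares (CBO) with the shifted dynamics and determines the large deviations of the shift. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, and Section 6 proves Corollary 1.4.

## 2 Necessary Lemmas

The central quantity is the *offset* $u^N=\mathbf M-a[v^N]$. It satisfies
$$
v^N_t=\mathbb X(\rho^N_t;\,a_t[v^N]+u^N_t). \tag{2.1}
$$

A *driver* is a continuous adapted process $w$, possibly depending on $N$, with $\|w\|\le K$ for a deterministic $K$ independent of $N$. The *driven particles* $Y^i$ solve (1.1) with this $w$, with $B=B^i$ and with $Y^i_0=X^i_0$. We denote their empirical measures by $\nu^N$ and their offset by $U^N=\frac1N\sum_iY^i-a[w]$. In expressions such as $\Phi[w]$, the deterministic map is evaluated at the realized path.

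We shall use the following *localization*. Let $w_t$ be the projection of $v^N_t$ onto a closed ball with a deterministic radius and a deterministic continuous centre. By pathwise uniqueness, $(Y^i,\nu^N,U^N)=(X^i,\rho^N,u^N)$ up to and including the first time that $v^N$ is outside the open ball.

### 2.1 Stability estimate for the weighted mean

Itô's formula and Grönwall's inequality, applied to (1.1) with deterministic $w,w'$, give
$$
\mathbb E|Y_t|^2\le C\Big(1+\int_0^t|w|^2\Big),\qquad
\mathsf d(\Phi_t[w],\Phi_t[w'])^2+|a_t[w]-a_t[w']|^2\le C\int_0^t|w-w'|^2. \tag{2.2}
$$
The next lemma plays the role of the Wasserstein estimates in [1, 6]. We need the weaker distance $\mathsf d$, which does not see outliers.

**Lemma 2.1.** *Let $w,w'\in\mathcal C$ and $y,y'\in\mathbb R^{Md}$, and suppose $\mathsf d(\mu,\Phi_t[w])\le\frac14$.*

*(i) We have $|\mathbb X(\mu;a_t[w]+y)|^2\le C\big(1+|y|^2+\int_0^t|w|^2\big)$.*

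*(ii) If $\|w\|,\|w'\|,|y|,|y'|\le K$, then*
$$
|\mathbb X(\mu;a_t[w]+y)-\mathbb X(\Phi_t[w'];a_t[w']+y')|^2\le C_K\Big(\mathsf d(\mu,\Phi_t[w])^2+|y-y'|^2+\int_0^t|w-w'|^2\Big).
$$

*Under (B), the term $|y|^2$ in (i) and the restriction on $y,y'$ in (ii) can be dropped.*

*Proof.* Let $R=1+2(\mathbb E|Y_t|^2)^{1/2}$. Chebyshev's inequality and the test function $\min\{1,(|x|-R+1)_+\}$ give $\mu^m(|x|\le R)\ge\frac12$. Hence, for any $z\in\mathbb R^{Md}$,
$$
\int e^{-\alpha\mathcal E_m(x;z^{-m})}d\mu^m(x)\ge\tfrac12e^{-\alpha c_0((R+|z|)^\ell+G)}. \tag{2.3}
$$
For $|x|\ge(2c_0^2)^{1/\ell}(R+|z|)$, the normalized weight is therefore at most $Ce^{-\alpha|x|^\ell/(2c_0)}$. It follows that $|\mathbb X(\mu;z)|\le C(1+R+|z|)$, and (2.2) gives (i).

By (A1) and (A2), the function
$$\psi^m(x;z)=(1,x)\,e^{-\alpha\mathcal E_m(x;z^{-m})}$$
is bounded and Lipschitz for $x\in\mathbb R^d$ and $z$ in any bounded set. Its integral consists of the denominator and the numerator of $\mathbb X^m$. So (ii) follows from (2.2) and (2.3).

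Subtracting a function of $z^{-m}$ from $\mathcal E_m$ does not change $\mathbb X$. Under (B), it makes all the bounds above uniform in $z$. ∎

**Lemma 2.2.** *For every $u\in\mathcal C$, equation (1.3) has a unique solution $v[u]\in\mathcal C$. If $\|u\|,\|u'\|\le K$, then*
$$
\|v[u]\|\le C_K,\qquad |v_t[u]-v_t[u']|\le C_K\sup_{s\le t}|u_s-u'_s|.
$$
*Under (B), the constant does not depend on $K$.*

*Proof.* The map $w\mapsto\mathbb X(\Phi[w];a[w]+u)$ sends $\mathcal C$ into $\mathcal C$. By Lemma 2.1(i), it preserves the closed set
$$\{w:|w_t|^2\le C(1+\|u\|^2)e^{Ct}\text{ for all }t\}.$$
Every fixed point lies in this set by Grönwall's inequality. By Lemma 2.1(ii), some iterate of the map is a contraction there. The same estimate and Grönwall's inequality give the Lipschitz bound. Under (B), $\|u\|$ enters neither estimate. ∎

### 2.2 Concentration around the shifted dynamics

We first show that the offset is the only obstruction to Gaussian concentration. The proof uses synchronous coupling [18] with a bounded cost.

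**Lemma 2.3.** *For every $K$ there are $C,\kappa>0$ with the following property. Let $u$ be deterministic with $\|u\|+\operatorname{Lip}u\le K$, let $\delta\in(0,1]$, and let $\zeta$ be the first time that $|v^N_t-v_t[u]|\ge\delta$. Then*
$$
\mathbb P\Big(\zeta\le T,\ \sup_{t\le\zeta}|u^N_t-u_t|\le\kappa\delta\Big)\le Ce^{-\kappa N\delta^2}.
$$

*Proof.* After decreasing $\kappa$, it suffices to treat $\delta\le\delta_0$ for a small constant $\delta_0$. Let $v=v[u]$ and $y=a[v]+u$, so that $y$ is bounded and Lipschitz. Let $Y^i$ be driven by the deterministic path $v$. These processes are i.i.d.

*Sampling error.* Set
$$
\Sigma=\max_m\sup_{t\le T}\Big|\frac1N\sum_i\psi^m(Y^{m,i}_t;y_t)-\mathbb E\,\psi^m(Y^{m,1}_t;y_t)\Big|.
$$
The summands are bounded, and their increments over $[s,t]$ have fourth moments at most $C|t-s|^2$. By independence, $\sqrt N$ times the centred average obeys the same increment bound. Kolmogorov's criterion gives $\mathbb E\Sigma\le CN^{-1/2}$. The bounded differences inequality then gives $\mathbb P(\Sigma>x)\le Ce^{-Nx^2/C}$ for all $x>0$.

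*Coupling error.* Define
$$\phi(z)=\frac{|z|^2}{1+|z|^2},\qquad\Theta_t=\frac1N\sum_i\phi(X^i_t-Y^i_t),\qquad e_t=|v^N_t-v_t|.$$
Let $\zeta'\le\zeta$ be the first time that $e_t^2+\Theta_t\ge\delta^2$. We have $|\nabla\phi(z)|\le2|z|(1+|z|^2)^{-2}$ and $|\nabla^2\phi(z)|\le C(1+|z|^2)^{-2}$. Thus Itô's formula gives, for $t\le\zeta'\wedge T$,
$$
\Theta_t\le C\int_0^t(\Theta+e^2)+Z_t,\qquad d\langle Z\rangle_t\le\frac CN\Theta_t\,dt\le\frac{C\delta^2}N\,dt,
$$
where $Z$ is a martingale. Let $\varepsilon\in(0,1)$. Outside an event of probability $Ce^{-\varepsilon^4N\delta^2/C}$, we have $\Sigma\le\varepsilon\delta$, and $|Z|\le\varepsilon^2\delta^2$ up to time $\zeta'\wedge T$.

*Conclusion.* Suppose in addition that $\zeta\le T$ and that $|u^N-u|\le\varepsilon\delta$ on $[0,\zeta]$. For $t\le\zeta'$ we have $|\mathbf M_t-y_t|\le C(\int_0^te^2)^{1/2}+\varepsilon\delta$. Therefore
$$
\Big|\int\psi^m(\cdot\,;\mathbf M_t)\,d\rho^{m,N}_t-\int\psi^m(\cdot\,;y_t)\,d\rho^m_t[u]\Big|\le C\Big(\Theta_t+\int_0^te^2+\varepsilon^2\delta^2\Big)^{1/2}\le C\delta_0 .
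$$
For small $\delta_0$, both denominators are bounded below, by (2.3). Hence
$$e_t^2+\Theta_t\le C\varepsilon^2\delta^2+C\int_0^t(e^2+\Theta),\qquad t\le\zeta',$$
with $C$ independent of $\varepsilon$. For small $\varepsilon$, Grönwall's inequality gives $e_{\zeta'}^2+\Theta_{\zeta'}<\delta^2$, which is a contradiction. ∎

### 2.3 A law of large numbers for random drivers

When outliers steer the consensus, the driver is random and has no useful modulus of continuity. The bulk of the particles still follows it.

**Lemma 2.4.** *For every driver and every $\delta>0$, there is $C$ such that $\mathbb P(\mathsf d_T(\nu^N,\Phi[w])>\delta)\le Ce^{-N/C}$.*

*Proof.* We treat one player and omit its index. Let $\mathcal L_w$ be the generator of (1.1). Choose a sequence $(\phi_j)$ in $C_c^\infty(\mathbb R^d)$ such that every test function is a $C^2$ limit of members of the sequence supported in a common ball.

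We claim that some $n$ has the following deterministic property. If $\|w\|\le K$ and a continuous flow $\mu$ of probability measures satisfies
$$
\max_{j\le n}\,\sup_{t\le T}\Big|\langle\mu_t-\rho_0,\phi_j\rangle-\int_0^t\langle\mu_s,\mathcal L_{w_s}\phi_j\rangle\,ds\Big|\le\frac1n, \tag{2.4}
$$
then $\mathsf d_T(\mu,\Phi[w])\le\delta$.

The claim implies the lemma. Indeed, for $\mu=\nu^N$, each expression in (2.4) is a centred average of bounded i.i.d. variables plus a martingale with bracket at most $C/N$. The inequalities of Hoeffding and Bernstein apply.

Suppose that $(w^n,\mu^n)$ violates the claim for each $n$. Along a subsequence, the coordinates satisfy $w^n_k\rightharpoonup w_k$ and $(w^n_k)^2\rightharpoonup w_k^2+\varsigma_k^2$ weakly-$*$ in $L^\infty(0,T)$, for some bounded $\varsigma_k\ge0$. For fixed $j$, the functions $t\mapsto\langle\mu^n_t,\phi_j\rangle$ are within $1/n$ of uniformly Lipschitz functions. Along a further subsequence there are therefore sub-probability measures $\mu_t$ with $\langle\mu^n_t,\phi\rangle\to\langle\mu_t,\phi\rangle$, uniformly in $t$, for each $\phi\in C_c(\mathbb R^d)$.

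The function $\mathcal L_w\phi_j$ is a linear combination of fixed test functions with coefficients $1$, $w_k$ and $w_k^2$. So we may pass to the limit in (2.4). The flow $\mu$ starts from $\rho_0$ and solves the Fokker–Planck equation with drift $-\lambda(x-w_t)$ and diffusion matrix
$$
\sigma^2\operatorname{diag}\big((x_k-w_{k,t})^2+\varsigma_{k,t}^2\big)\qquad\text{or}\qquad\sigma^2\big(|x-w_t|^2+|\varsigma_t|^2\big)\,\mathrm{id}.
$$

Applied to $\chi(\cdot/R)$, this generator is bounded uniformly in $R\ge1$ and tends to zero pointwise as $R\to\infty$. Hence each $\mu_t$ has mass one. Vague convergence to a probability measure is weak convergence. Thus $\mu$ is weakly continuous, and $\mu^n_{t_n}\to\mu_t$ whenever $t_n\to t$. This means that $\mathsf d_T(\mu^n,\mu)\to0$. By the same argument, a subsequence of $\Phi[w^n]$ converges to a solution of the same equation.

We now use the superposition principle [17, Theorem 1.1]. It applies to Fokker–Planck equations whose Borel, locally bounded diffusion matrix $A$ and drift $b$ satisfy $\|A\|+|\langle b,x\rangle|\le C(1+|x|^2)$. It states that every weakly continuous probability solution is the flow of marginals of a solution of the associated martingale problem.

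Our drift and the square root of our diffusion matrix are Lipschitz in $x$, uniformly in $t$. So the martingale problem has only one solution, and the two limits coincide. This contradicts $\mathsf d_T(\mu^n,\Phi[w^n])>\delta$. ∎

### 2.4 Upper bound for the offset

By (A3), the event $\{\max_i|X_0^i|>N^\eta\}$ is negligible for every $\eta>0$. A diagonal argument gives $R_N\to\infty$ with $\log R_N=o(L)$ such that
$$\Omega_N=\{\max_i|X^i_0|\le R_N\}$$
has a negligible complement.

**Lemma 2.5.** *For every driver there are numbers $\sigma_N\to\sigma$ and continuous martingales $Z^{c,i}$, starting at $0$, with the following properties. On $\Omega_N$,*
$$
|Z^{c,i}_t-\log(1+|P_cY^i_t|)|\le C+\log R_N\qquad\text{for all }c,i,t. \tag{2.5}
$$
*For all bounded predictable $\theta^{c,i}$ and all $x$,*
$$
\mathbb P\Big(\sum_{c,i}\int_0^T\theta^{c,i}dZ^{c,i}-\frac{\sigma_N^2}2\sum_{c,i}\int_0^T(\theta^{c,i})^2dt\ge x\Big)\le e^{-x}. \tag{2.6}
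$$
*For fixed $h>0$, any distinct pairs $(c_j,i_j)$ and any $t_j>0$,*
$$
\mathbb P\Big(\Omega_N,\ \sup_{t\le t_j\wedge T}|P_{c_j}Y^{i_j}_t|\ge N^h\text{ for all }j\Big)\le\exp\Big(-(h^2-o(1))L^2\sum_j\frac1{2\sigma^2t_j}\Big). \tag{2.7}
$$
*The term $o(1)$ does not depend on the pairs, on their number, or on the $t_j$.*

*Proof.* Write $r=|P_cx|$ and $f_c(x)=\frac14\log(1+r^4/R_N^4)$. This function is $C^2$, with
$$|\nabla f_c|\le(r\vee R_N)^{-1},\qquad|\nabla^2f_c|\le C(r\vee R_N)^{-2}.$$
Its derivatives vanish where $r=0$, and they involve only the coordinates spanning $c$. Where $r>0$, these coordinates have drift at most $\lambda(r+K)$ and noise amplitude at most $\sigma(r+K)$.

Hence $f_c(Y^i)$ has bounded drift, and its martingale part $Z^{c,i}$ satisfies $d\langle Z^{c,i}\rangle\le\sigma_N^2dt$ with $\sigma_N=\sigma(1+K/R_N)$. Since $f_c(Y_0^i)\le1$ on $\Omega_N$, we obtain (2.5).

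Two distinct pairs either use different Brownian coordinates, or correspond to opposite half-axes for the same particle. In the second case the gradients are never both non-zero. So the martingales are orthogonal, and (2.6) is Markov's inequality for the exponential supermartingale.

Let $z=hL-C-\log R_N$. On the event in (2.7), each $Z^{c_j,i_j}$ hits $z$ by time $t_j\wedge T$. To obtain (2.7), apply (2.6) with $\theta^{c_j,i_j}$ equal to $z/(\sigma_N^2t_j)$ until this hitting time and to zero afterwards. ∎

**Lemma 2.6.** *Fix a driver, $\gamma\in[0,\frac12)$ and $\delta>0$.*

*(i) Let $0<h<1-\gamma$, and let $S_c$ be the first time that $\max_i|P_cY^i_t|\ge N^h$. Outside a negligible event, $|P_cU^N_t|\le\delta N^{-\gamma}$ for all $c$ and all $t\le S_c\wedge T$.*

*(ii) For every $A\ge0$,*
$$\limsup_{N\to\infty}L^{-2}\log\mathbb P\big(\operatorname{dist}(N^\gamma U^N,\{J\le A\})>\delta\big)\le-(1-\gamma)^2A.$$

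*Proof.* (i) Choose $0<2\varepsilon<\frac12-\gamma$. Set $b=N^\varepsilon$, $k=\lceil L\rceil$ and $\mathcal B=\{i:\|Y^i\|>b\}$. For large $N$, every $i\in\mathcal B$ reaches the level $N^{\varepsilon/2}$ in some channel. By (2.7),
$$\mathbb P(\Omega_N,\ |\mathcal B|\ge k)\le(CN)^ke^{-kL^2/C}.$$
This is negligible, so we may work on $\Omega_N\cap\{|\mathcal B|<k\}$.

Let $g(x)=x\chi(x/b)$ and $\bar g_t=\frac1N\sum_ig(Y^i_t)$. Itô's formula gives
$$
d\bar g_t=-\lambda(\bar g_t-w_t)\,dt+\beta_t\,dt+dZ_t,\qquad|\beta_t|\le Cb|\mathcal B|/N,
$$
where each coordinate of the martingale $Z$ has bracket at most $Cb^2/N$. Consequently,
$$
e^{\lambda t}(\bar g_t-a_t[w])=\bar g_0-\mathbb EX_0^1+\int_0^te^{\lambda s}\beta_s\,ds+\int_0^te^{\lambda s}dZ_s .
$$
By the inequalities of Hoeffding and Bernstein, $|\bar g_0-\mathbb E\bar g_0|$ and the supremum of the stochastic integral are at most $N^{2\varepsilon-1/2}$, except with probability $Ce^{-N^{2\varepsilon}/C}$. Also $|\mathbb E\bar g_0-\mathbb EX_0^1|\le C/N$, because $\rho_0$ has all moments. Thus $\|\bar g-a[w]\|=o(N^{-\gamma})$ outside a negligible event.

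Finally,
$$U^N=\bar g-a[w]+\frac1N\sum_{i\in\mathcal B}\big(1-\chi(Y^i/b)\big)Y^i.$$
The function $x\mapsto|P_cx|$ is sublinear. For $t\le S_c\wedge T$ we conclude that $|P_cU^N_t|\le o(N^{-\gamma})+kN^{h-1}=o(N^{-\gamma})$.

(ii) Apply (i) with $\delta'=\delta/(2Md)$. For $x=N^\gamma U^N$, define the continuous path
$$\tilde u_t=\sum_c\big(1-\delta'/|P_cx_t|\big)_+P_cx_t .$$
Then $\|\tilde u-x\|\le\delta$, and outside a negligible event $\tau_c(\tilde u)\ge S_c$ for all $c$. It therefore suffices to bound the probability, on $\Omega_N$, that $\sum_c(2\sigma^2S_c)^{-1}>A$.

Let $\eta>0$, and round each number $\min\{A,(2\sigma^2S_c)^{-1}\}$ down to a multiple $A_c$ of $\eta$. Then $\sum_cA_c\ge A-2Md\eta$. There are finitely many possible vectors $(A_c)$, and at most $N^{2Md}$ choices of particles attaining the times $S_c$. For each choice, apply (2.7) with $t_c=(2\sigma^2A_c)^{-1}$ to the channels with $A_c>0$. The upper limit in (ii) is thus at most $-h^2(A-2Md\eta)$. Let $\eta\downarrow0$ and $h\uparrow1-\gamma$. ∎

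### 2.5 Lower bound for the offset

**Lemma 2.7.** *There is $\varepsilon_0>0$ with the following property. Suppose that a driver satisfies $|w_t-\bar v_0|\le\varepsilon_0$ on an interval $[0,t_0]$, with $t_0>0$ independent of $N$. Then, for all $\gamma\in[0,\frac12)$, $u\in\mathcal C$ and $\delta>0$,*
$$
\liminf_{N\to\infty}L^{-2}\log\mathbb P(\|N^\gamma U^N-u\|\le\delta)\ge-(1-\gamma)^2J(u).
$$

*Proof.* We use the standard change-of-measure method, with a feedback control that steers one particle per channel.

*Target paths.* Let $\pi_c$ be the orthogonal projection onto the span of $c$. Each block of $\bar v_0$ is the mean of a measure equivalent to $\rho_0^m$, which has a density. Hence there is $x_c\in\operatorname{supp}\rho_0$ with
$$p_c=\pi_c(x_c-\bar v_0)\in c\setminus\{0\}.$$
Set $\varepsilon_0=\frac14\min_c|p_c|$.

We may assume $J(u)<\infty$. Call $c$ *active* if $\tau_c=\tau_c(u)$ is finite. In that case $0<\tau_c<T$, and $P_cu=0$ on $[0,\tau_c]$. Let $\delta'=\delta/(8Md)$.

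For each active $c$, choose a Lipschitz path $g_c:[0,T]\to c\setminus\{0\}$ that equals $p_c$ near $t=0$ and satisfies $|g_c-P_cu|\le\delta'$ on $[\tau_c,T]$. This is possible because $c$ is a half-line or a space of dimension at least two. Let $g_*=\min_{c,t}|g_c(t)|>0$.

Assign distinct indices $i_c$ to the active channels. Suppressing the index $c$ on the left-hand sides, define
$$
r_t=N^{(1-\gamma)\min\{t/\tau_c,1\}},\qquad z_t=\frac{\pi_c(Y^{i_c}_t-\bar v_0)}{r_t}-g_c(t),\qquad q_t=\frac{\pi_c(Y^{i_c}_t-w_t)}{r_t}.
$$
For both types of noise,
$$
dz=-H\,dt+\sigma|q|\,dW^c,\qquad H=\lambda q+\frac{\dot r}r(g_c+z)+\dot g_c ,
$$
where the $W^c$ are independent Brownian motions in the spans of the channels. In the anisotropic case, the sign of $q$ is absorbed into $W^c$.

Fix a small $\varepsilon\le\min\{g_*/4,\delta',1/2\}$. We have
$$q=g_c+z+\pi_c(\bar v_0-w)/r. \tag{2.8}$$
For large $N$ it follows that $g_*/2\le|q|\le C$ whenever $|z|\le\varepsilon$. Near $t=0$ this uses the choice of $\varepsilon_0$. At later times it uses $r_t\to\infty$.

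*Change of measure.* Define $\mathbb Q\ll\mathbb P$ in two steps. First condition on $|z_0|\le\varepsilon^2$ for all active channels. This event has a positive probability that does not depend on $N$. Then use Girsanov's theorem to give $W^c$ the bounded drift
$$\theta^c=\frac{H-\sqrt L\,z}{\sigma|q|}$$
until the first time $\zeta_c$ that $|z|=\varepsilon$.

Up to that time, $z$ has drift $-\sqrt L\,z$ under $\mathbb Q$. The drift of $|z|^4$ is therefore at most $-4\sqrt L|z|^4+C|z|^2\le C/\sqrt L$. Optional stopping gives
$$\mathbb Q(\zeta_c\le T)\le\varepsilon^4+o(1).$$

By (2.8), $|g_c+z|\le(1+C/r)|q|$ before time $\zeta_c$. Hence
$$
|\theta^c_t|\le\frac{(1-\gamma)L}{\sigma\tau_c}\Big(1+\frac C{r_t}\Big)\mathbf 1_{t<\tau_c}+C\sqrt L .
$$
Since $\int_0^Tr_t^{-1}dt\to0$, the relative entropy satisfies
$$
\operatorname{Ent}(\mathbb Q|\mathbb P)\le C_\varepsilon+\frac12\sum_c\mathbb E_{\mathbb Q}\int_0^T|\theta^c|^2dt\le\big((1-\gamma)^2J(u)+o(1)\big)L^2 .
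$$

*The offset under $\mathbb Q$.* We have $N^\gamma U^N=N^{\gamma-1}\sum_i(Y^i-a[w])$. The steered component $\pi_c(Y^{i_c}-a[w])$ contributes $N^{\gamma-1}r(g_c+z)+o(1)$ to this sum.

If $\zeta_c>T$, this contribution is uniformly within $2\delta'+o(1)$ of $P_cu$. On $[\tau_c,T]$ this holds because $N^{\gamma-1}r=1$. On $[0,\tau_c)$ it holds because $N^{\gamma-1}r\le1$ tends to zero locally uniformly, while $|g_c(\tau_c)|\le\delta'$. The steered contributions therefore sum to within $\delta/2+o(1)$ of $u$.

The remaining scalar components of the $Y^i$ solve their original equations with $\mathbb Q$-Brownian motions. These equations involve the steered components only through the bounded process $w$. The corresponding components of $e^{\lambda t}(Y^i_t-a_t[w])$ are thus orthogonal $\mathbb Q$-martingales with bounded second moments. Apart from the indices $i_c$, their initial values are centred and independent in $i$. By Doob's inequality, their total contribution is $O(N^{\gamma-1/2})$ in $L^2(\mathbb Q;\mathcal C)$.

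So the event $E=\{\|N^\gamma U^N-u\|\le\delta\}$ satisfies $\mathbb Q(E)\ge1-2Md\,\varepsilon^4-o(1)$. Apply the entropy inequality
$$\log\mathbb P(E)\ge-\frac{\operatorname{Ent}(\mathbb Q|\mathbb P)+\log2}{\mathbb Q(E)},$$
and let $N\to\infty$ and then $\varepsilon\downarrow0$. ∎

**Corollary 2.8.** *For Lipschitz $u\in\mathcal C$, $\gamma\in[0,\frac12)$ and $\delta>0$, the system (CBO) satisfies*
$$
\liminf_{N\to\infty}L^{-2}\log\mathbb P\big(\|v^N-v[N^{-\gamma}u]\|<\delta N^{-\gamma}\big)\ge-(1-\gamma)^2J(u).
$$

*Proof.* We may assume $J(u)<\infty$ and $\delta\le\min\{1,\varepsilon_0/2\}$. Then $u$ vanishes near $t=0$, so $v[N^{-\gamma}u]=\bar v$ there by Lemma 2.2. Localize to the ball of radius $\delta N^{-\gamma}$ around $v_t[N^{-\gamma}u]$, with exit time $\zeta$. The resulting driver satisfies the hypothesis of Lemma 2.7.

Let $\kappa$ be given by Lemma 2.3. Lemma 2.7 gives the required lower bound for the event $\{\|N^\gamma U^N-u\|\le\kappa\delta\}$. Since $U^N=u^N$ up to time $\zeta$, Lemma 2.3 shows that the intersection of this event with $\{\zeta\le T\}$ has probability at most $Ce^{-\kappa\delta^2N^{1-2\gamma}}$. This is negligible. ∎

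## 3 Proof of Theorem 1.1

*Reduction to the offset.* Let $C_1$ be the constant in Lemma 2.1(i) under (B), and set $K=1+(C_1e^{C_1T})^{1/2}$. Localize to the ball of radius $K$ around $0$, with driver $w$ and exit time $\zeta$.

Let $\delta\le\frac14$. By Lemma 2.4, we have $\mathsf d_T(\nu^N,\Phi[w])\le\delta$ outside a negligible event. In that case (2.1) and Lemma 2.1(i) give
$$|v^N_t|^2\le C_1\Big(1+\int_0^t|v^N|^2\Big),\qquad t\le\zeta\wedge T.$$
Hence $|v^N_t|\le K-1$ on this interval, and so $\zeta=\infty$.

Now apply Lemma 2.1(ii) with $w'=v[U^N]$ and $y=y'=U^N_t$. Grönwall's inequality and (2.2) yield, outside the same negligible event,
$$
\mathsf d_T(\rho^N,\Phi[v^N])\le\delta,\qquad\|v^N-v[U^N]\|+\mathsf d_T(\rho^N,\rho[U^N])\le C\delta, \tag{3.1}
$$
where $C$ does not depend on $\delta$.

*Compact sublevel sets.* By Lemma 2.2, the paths $v[u]$ are bounded uniformly in $u$. So the flows $\rho[u]$ have uniformly bounded second moments and are uniformly $\frac12$-Hölder for $\mathsf d$. By the Arzelà–Ascoli theorem they form a relatively compact subset of $\mathcal X$. The function $I$ is lower semicontinuous by construction, and it is infinite outside the closure of this set.

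*Upper bounds.* Under (B), the maps $u\mapsto v[u]$ and $u\mapsto\rho[u]$ are globally Lipschitz. Fix $A\ge0$ and $\delta>0$, and combine (3.1) with Lemma 2.6(ii) for $\gamma=0$. Outside an event of probability at most $e^{-(A-o(1))L^2}$, there is a path $u$ with
$$J(u)\le A,\qquad\|v^N-v[u]\|+\mathsf d_T(\rho^N,\rho[u])\le\delta. \tag{3.2}$$

If $A<\inf\{J(u):\operatorname{dist}(v[u],\Gamma)\le\delta\}$, then (3.2) excludes $v^N\in\Gamma$. This proves the upper bound for $v^N$.

If $A<\inf_{\mathcal F}I$, then the compact set $\{I\le A\}$ has positive distance from $\mathcal F$. It contains every $\rho[u]$ with $J(u)\le A$. For small $\delta$, (3.2) therefore excludes $\rho^N\in\mathcal F$. This proves the upper bound for $\rho^N$.

*Lower bounds.* Let $J(u)<\infty$. The Lipschitz paths $u^h_t=h^{-1}\int_{t-h}^tu_{s\vee0}\,ds$ converge uniformly to $u$ as $h\downarrow0$. They satisfy $J(u^h)\le J(u)$, because each set $\{y:P_cy=0\}$ is closed and convex. Corollary 2.8 and Lemma 2.2 therefore give
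$$\mathbb P(\|v^N-v[u]\|<\delta)\ge e^{-(J(u)+o(1))L^2}\qquad\text{for every }\delta>0.$$
This is the lower bound for $v^N$.

By (2.2) and the first inequality in (3.1), the same bound holds for $\mathbb P(\mathsf d_T(\rho^N,\rho[u])<\delta)$. Finally, $\inf_{\mathcal O}I=\inf\{J(u):\rho[u]\in\mathcal O\}$ for open $\mathcal O$. This gives the lower bound for $\rho^N$. ∎

## 4 Proof of Theorem 1.2

*Upper bound.* Localize to the ball of radius $\delta N^{-\gamma}$ around $\bar v_t$. Apply Lemma 2.3 with $u=0$ and radius $\min\{\delta,1\}N^{-\gamma}$. Outside a negligible event, $\zeta\le T$ implies
$$\sup_{t\le\zeta}|U^N_t|>\kappa\min\{\delta,1\}N^{-\gamma}.$$
By Lemma 2.6(i), for each $h\in(0,1-\gamma)$ and outside a negligible event,
$$
\zeta\le T\quad\Longrightarrow\quad\sup_{t\le\zeta}|P_cY^i_t|\ge N^h\ \text{ for some pair }(c,i). \tag{4.1}
$$
By (2.7), the probability of this is at most $CN\exp\big(-(h^2-o(1))L^2/(2\sigma^2T)\big)$, up to a negligible term. Letting $h\uparrow1-\gamma$ proves (i).

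*Lower bound.* For $n>1/T$, set
$$u^n_t=(1-n(T-t))_+\,z. \tag{4.2}$$
Since $z\neq0$ lies in one channel, $J(u^n)=1/(2\sigma^2(T-1/n))$.

By Lemma 2.2, the path $v[N^{-\gamma}u^n]$ equals $\bar v$ on $[0,T-1/n]$ and stays within $CN^{-\gamma}$ of $\bar v$ afterwards, with $C$ independent of $n$. Lemma 2.1(ii) then gives
$$
|v_T[N^{-\gamma}u^n]-F(N^{-\gamma}z)|\le CN^{-\gamma}n^{-1/2}. \tag{4.3}
$$
Recall that $F(0)=\bar v_T$. By (1.5), there is $\delta'>0$ such that $|v_T[N^{-\gamma}u^n]-\bar v_T|\ge(\delta+\delta')N^{-\gamma}$ for all large $n$ and $N$. Corollary 2.8, applied with $\delta'$, yields
$$
\liminf_{N\to\infty}L^{-2}\log\mathbb P(|v^N_T-\bar v_T|\ge\delta N^{-\gamma})\ge-\frac{(1-\gamma)^2}{2\sigma^2(T-1/n)}.
$$
This event is contained in $\{\zeta\le T\}$. Letting $n\to\infty$ and using (i) proves (ii).

*Conditional behaviour.* We return to the driver of the first step. Put
$$L'=(1-\gamma)L,\qquad\beta=\eta/3,\qquad\xi=1-\beta^2/4.$$
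Use (4.1) with $h>\xi(1-\gamma)$, together with (2.5). Outside a negligible event, $\zeta\le T$ implies that some $Z=Z^{c,i}$ first hits $\xi L'$ at a time $S\le\zeta$.

Fix this pair and let $\theta_0=L'/(\sigma_N^2T)$. On $\{S\le T\}$ we consider three exceptional events, each with a choice of integrands for (2.6).

1. The process $Z_t/L'-t/T$ first hits $\pm\beta$ at a time $S'\le S$. Take $\theta=\theta_0(\mathbf 1_{t\le S}\pm\beta\mathbf 1_{t\le S'})$.
2. After time $S$, the process $Z_t/L'-\xi$ first hits $\pm\beta$ at a time $S'\le T$. Take $\theta=\theta_0(\mathbf 1_{t\le S}\pm\beta\mathbf 1_{S<t\le S'})$.
3. The martingale $Z'$ of another pair first hits $\beta L'$ at a time $S'\le T$. Take $\theta_0\mathbf 1_{t\le S}$ for $Z$ and $\theta_0\beta\mathbf 1_{t\le S'}$ for $Z'$.

The two signs are treated separately. In the first case, the expression in (2.6) equals
$$
\theta_0L'\Big(\xi\pm\beta\frac{S'}T+\beta^2-\frac{S\pm2\beta S'+\beta^2S'}{2T}\Big)\ge\theta_0L'\Big(\xi-\frac12+\frac{\beta^2}2\Big)=\Big(1+\frac{\beta^2}2\Big)\frac{L'^2}{2\sigma_N^2T}.
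$$
In the other two cases there are no cross terms, and the same lower bound holds.

Summing over at most $CN^2$ choices of pairs, the exceptional events have total probability at most $\exp\big(-((1+\beta^2/2)\Lambda-o(1))L^2\big)$. By (ii), this is $o(\mathbb P(\zeta\le T))$.

Outside these events we have $\zeta/T\ge S/T\ge\xi-\beta\ge1-\eta$. We also have $|Z_t/L'-t/T|\le2\beta$ on $[0,T]$, and $Z'\le\beta L'$ for all other pairs. Since $Y^i=X^i$ up to time $\zeta$, (2.5) gives (iii). ∎

## 5 Proof of Theorem 1.3

The reported strategy $a_t=a_t[v^N]$ solves $\dot a=\lambda(v^N-a)$. Together with the particles, it forms a finite-dimensional SDE with locally Lipschitz coefficients. These coefficients grow at most linearly, because each block of $v^N$ is a convex combination of particles. Hence there is a unique global strong solution.

The proof of Lemma 2.3 uses only the particle equations, the identity $v^N=\mathbb X(\rho^N;\mathbf M)$, and the decomposition $\mathbf M=a[v^N]+u^N$. It never uses that $\mathbf M$ is a sample mean. It therefore applies to the modified system, for which $u^N\equiv0$. Taking $u=0$ gives the claim. ∎

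## 6 Proof of Corollary 1.4

In both games the best-response map fixes $0$ and is a contraction in the maximum norm. So $0$ is the unique Nash equilibrium. The laws $\Phi_t[0]$ are symmetric and $a[0]=0$. Thus $v\equiv0$ solves (MF CBO), and $\bar v\equiv0$.

(a) The measure $\bar\rho^1_T$ is the law of a Gaussian variable multiplied by an independent lognormal variable, so its support is $\mathbb R$. The first component of $F(0,y)$ is the mean of the probability measure proportional to $e^{2\alpha\varepsilon xy-\alpha x^2}\bar\rho^1_T(dx)$. This mean has a positive derivative in $y$, and it tends to $\infty$ as $y\to\infty$. Hence (1.5) holds for all $\gamma$ and $\delta$, and Theorem 1.2(ii) applies.

(b) Condition (B) holds after subtracting $|y|^2$. Suppose that $\tau_c(u)$ is finite for fewer than $k$ channels. Then $u_t$ has at most $k-1$ non-zero coordinates at any time, so the median of any $2k-1$ of its coordinates is zero. Thus $v\equiv0$ solves (1.3), and $v[u]=0$ by uniqueness. It follows that $v[u]\ne0$ forces $J(u)\ge k/(2\sigma^2T)$.

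Conversely, let $z$ have $k$ coordinates equal to one and the others equal to zero. A player with a zero coordinate sees the median $1$, so $F(z)\ne0$. The paths (4.2) satisfy $J(u^n)\to k/(2\sigma^2T)$. The estimate (4.3) did not use that $z$ lies in a single channel, so $v_T[u^n]\to F(z)$.

For $0<\delta<|F(z)|$ and $\Gamma=\{v:|v_T|\ge\delta\}$, both bounds in the last statement of Theorem 1.1 therefore equal $k/(2\sigma^2T)$. ∎
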